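# Optimal Sketch Size for Community Detection With Degree-Based Node Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact clustering of a partially observed stochastic block model from a sketch whose nodes are chosen using only their degrees. For $N$ nodes, $r$ clusters, inter-cluster edge probability $q$ and imbalance $f=N/n_{\min}$, the guarantee of Rahmani, Beckus, Karimian and Atia uses a sketch of size proportional to $r^2(1+qf)^2\log^4N$. We give a sampler that perturbs the degrees at several scales and removes the dependence on $f$ throughout the range of their theorem. For fixed edge and observation probabilities, $O(r\log N)$ nodes then suffice for exact recovery in polynomial time. The sampler also handles clusters far smaller than $\sqrt N$ when $q$ is constant, at the price of an explicit additional factor. A matching lower bound shows that this factor is unavoidable. Together the bounds determine the minimax sketch size up to a constant whenever $r\ge4$, the two edge probabilities are comparable, and both are bounded away from one.

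## I. Introduction

A large graph can be clustered cheaply by sampling a few nodes, clustering the subgraph they induce, and attaching every other node to the sampled cluster it resembles most. The cost is governed by the number $N'$ of sampled nodes. Unequal cluster sizes are the main obstacle, since a uniform sample is spent almost entirely on the large clusters.

Rahmani, Beckus, Karimian and Atia [1] addressed this with Sparsity-based Sampling (SbS), which picks nodes with probability inversely proportional to degree. Their model has $r$ clusters of size at least $n_{\min}$, edge probabilities $p>1/2>q$, and observation probability $\rho$. Put $\gamma=1-2\max\{1-p,q\}$ and $f=N/n_{\min}$. Their main result [1, Theorems 8–10] asks for

$$
N'\gtrsim \frac{r^2(1+qf)^2\log^4N}{\rho\gamma^2},\qquad n_{\min}\gtrsim\frac{r(1+qf)\log^3N}{\rho\gamma^2}. \tag{1}
$$

The bound is free of $f$ only when $q=O(1/f)$. For constant $q$, all degrees are of the same order, and the SbS weights are within a constant factor of uniform. We determine how much can be gained from the degrees in general.

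### A. Contributions

We introduce Multiscale Degree Sampling (MDS). The degree of a node reveals the size of its cluster up to background noise of order

$$
\sigma=\frac{\sqrt{qN/\rho}}{p-q}.
$$

MDS obtains $m$ nodes from every cluster using $O(mF(m))$ samples, where

$$
F(m)=\frac{\min\{N,\ r\,\nu(m)\}}{n_{\min}},\qquad 
\nu(m)=\max\left\{n_{\min},\ \frac{\sigma}{\sqrt{\log(en_{\min}/m)}}\right\}. \tag{2}
$$

Always $r\le F\le f$. Condition (1) implies $n_{\min}\ge\sigma$ for large $N$, and then $F=r$. We prove three results.

1. **Exact recovery (Theorem 5).** The guarantees are listed in Table I. They account for the dependence that sampling creates among the edges. In [1, Theorem 10], it is a hypothesis that the sketch follows a block model.
2. **Unknown parameters (Theorem 6).** In the setting of [1], a polynomial-time version needs only a sampling budget. It loses one factor of $\log N$ relative to Theorem 5(b), and still improves both parts of (1).
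3. **Optimality (Theorem 9).** No degree-based sampler improves on $mF(m)$ by more than a constant in the worst case. When $q\asymp p$ and $p$ is bounded away from one, the resulting sketch size is also necessary for exact recovery, regardless of running time.

For example, fix $0<q<1/2<p<1$, $\rho$ and $r\ge4$, and let $n_{\min}=N^\theta$. The optimal sketch size is

$$
\Theta(\log N)\ \text{ for } \tfrac12\le\theta<1,\qquad \Theta\big(N^{1/2-\theta}\sqrt{\log N}\big)\ \text{ for } 0<\theta<\tfrac12,
$$

and it is attained in polynomial time. In comparison, (1) gives $N^{2-2\theta}\log^4N$ and applies only for $\theta>1/2$.

**Table I.** Sufficient conditions for exact recovery when $p>1/2>q$, up to constants. All rows except Theorem 5(a) run in polynomial time.

| Approach | Minimum cluster size | Sketch size |
|---|---|---|
| Uniform [1] | $\sqrt N\log N/(\rho\gamma^2)$ | $f^2\log^2N/(\rho\gamma^2)$ |
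| Uniform [2], for $\rho=1$, $p=1-q$ | $\sqrt{N\log N}/\gamma$ | $f^2\log N/\gamma^2$ |
| SbS [1] | $r(1+qf)\log^3N/(\rho\gamma^2)$ | $r^2(1+qf)^2\log^4N/(\rho\gamma^2)$ |
| Theorem 5(a) | $\log N/(\rho\gamma^2)$ | $F\log N/(\rho\gamma^2)$ |
| Theorem 5(b) | $(\log N+qr)/(\rho\gamma^2)$ | $F(\log N+qr)/(\rho\gamma^2)$ |
| Theorem 5(c) | $(1+q^2r)\log N/(\rho\gamma^2)^2$ | $F\log N/(\rho\gamma^2)$ |

**Paper organization.** Section II reviews earlier work and fixes the model. Section III gives the algorithm and its guarantees, and Section IV the lower bounds. Section V treats running time, and Section VI concludes. Proofs are in the appendices.

## II. Background and Related Work

### A. Sampling

Mixon and Xie [3] and Abdalla and Bandeira [4] analyzed uniform sketches for two balanced clusters, and [4] obtained the sharp sampling rate. Predictive assignment [5] extends the cluster-then-assign approach to more general block models. Lemma 7 below shows that uniform sampling must pay the factor $f$ in the worst case, whichever clustering method follows.

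Nonuniform sketches have been built from commute times [6] and, for $k$-means, from cluster sizes estimated by a pilot clustering [7]. Both use more than degrees. Channarond, Daudin and Robin [8] classify nodes by degree alone, which requires separated expected degrees. We allow clusters of equal size.

Noisy degrees are a standard tool of edge differential privacy [9]. The use of noise to limit selection bias comes from adaptive data analysis [10] and randomized selective inference [11]. Lemma 2 applies this idea to sketching.

### B. Community Detection Algorithms

Our clustering step combines known ideas. Removing clusters one at a time to reach the small ones is due to Ailon, Chen and Xu [12]. Exhaustive search for dense subgraphs of a sample appears in Mazumdar and Saha [13]. Turning an almost pure set into an exact cluster by voting across a random split and back appears in Mukherjee, Peng and Zhang [14], who also use neighbor counts to estimate the largest cluster size.

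We analyze the semidefinite program by the method of Guédon and Vershynin [15], together with monotonicity as in [16]. Comparing neighborhoods is classical, and our rule for selecting among candidate partitions is the correlation clustering objective [17].

### C. Performance and Limitations of Existing Algorithms

Clusters smaller than $\sqrt N$ are already known to be recoverable from the full graph, or from queries that depend on earlier answers [2], [12]–[14]. For $\rho=1$ and $p=1-q$, Zurek and Chen [2] recover clusters of size $\Omega(r^2\log N/\gamma^2)$ from $O(Nr\log N/\gamma^2+r^5\log^2N/\gamma^4)$ adaptively chosen entries. Here the sketch is chosen once, before any column is inspected.

Query lower bounds appear in [13] and, for a noisy neighborhood oracle, in [18]. In those models the algorithm is not given the degree sequence. Controlling what that sequence reveals is the main task in our lower bounds.

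### D. Data Model

**Data Model 1.** The $N$ nodes form $r\ge2$ clusters $\mathcal C_1,\dots,\mathcal C_r$ of sizes $n_k\ge n_{\min}$. Let $0\le q<p\le1$, $q\le1/2$ and $0<\rho\le1$. Independently for each unordered pair, $Y_{uv}=*$ (unobserved) with probability $1-\rho$. Otherwise $Y_{uv}$ is Bernoulli$(p)$ within a cluster and Bernoulli$(q)$ between clusters.

This includes the setting of [1]. Put $A_{uv}=\mathbf 1\{Y_{uv}=1\}$ and $A_{vv}=0$. The degree of $v$ is $d_v=\sum_uA_{uv}$.

### E. Notation

Write

$$
a=\rho p,\qquad b=\rho q,\qquad \Delta=a-b,\qquad \kappa=a/\Delta^2,\qquad \alpha_{uv}=\mathbb EA_{uv}.
$$

Then $\sigma=\sqrt{bN}/\Delta$ and $\kappa\ge1/\Delta\ge1$. If $p>1/2>q$, then $p-q\ge\gamma$, so $\kappa\le1/(\rho\gamma^2)$.

For $v\notin T$, let $\bar d(v,T)=|T|^{-1}\sum_{u\in T}A_{uv}$. The *density* of $T$ is the average of $A_{uv}$ over pairs of distinct nodes of $T$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ the entrywise $\ell_1$ norm.

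The letters $c,C$ denote positive constants that may change between occurrences, and $C_0$ is a fixed, sufficiently large absolute constant. "Whp" means with probability $1-O(N^{-5})$.

## III. Structure of the Proposed Approach

Algorithm 1 keeps the three stages of [1]. Its parameter $m$ is the number of nodes wanted from each cluster. We assume

$$
C_0\kappa\log N\le m\le n_{\min}/500. \tag{3}
$$

It also uses thresholds

$$
b+0.8\Delta\le\tau_1\le b+0.85\Delta,\qquad b+0.4\Delta\le\tau_2\le b+0.6\Delta. \tag{4}
$$

Until Theorem 6, we take $a$, $b$ and the lower bound $n_{\min}$ to be known. Let $\nu=\nu(m)$, let $H$ be the set of powers of two in $[2\Delta\nu,4N]$, and put

$$
\lambda_h=\frac{100\,m\nu\Delta}{n_{\min}h},\qquad t_h=h\log\lambda_h-h(N-1)\log\big(1-b(1-e^{-1/h})\big).
$$

> **Algorithm 1.**
>
> **1. Node sampling (MDS).** For every node $v$ and $h\in H$, set $D_{v,h}=d_v+h\xi_{v,h}$. The $\xi_{v,h}$ are independent and logistic: $\mathbb P(\xi\le x)=e^x/(1+e^x)$. Let $S_h=\{v:D_{v,h}\le t_h\}$, $S=\bigcup_hS_h$ and $N'=|S|$. Toss a fair coin for each node, and use the coins to split $S$ into $S^1,S^2$.
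>
> **2. Subgraph clustering.** Start with $R=S^1$ and repeat until $R$ is empty.
> - Find a *dense set* $T\subseteq R$, meaning that $|T|\ge m/2$ and $T$ has density at least $\tau_1$.
> - Let $U=\{v\in S^2:\bar d(v,T)\ge\tau_2\}$ and $U'=\{v\in R:\bar d(v,U)\ge\tau_2\}$.
> - Record the block $U\cup U'$ and delete $U'$ from $R$.
>
> Abort if no $T$ is found, if $U$ or $U'$ is empty, or if the final blocks do not partition $S$.
>
> **3. Full data clustering.** Add each $v\notin S$ to the block $B$ that maximizes $\bar d(v,B)$.

### A. Node Sampling

At scale $h$, a cluster of size $n$ contributes roughly in proportion to $(\Delta n/h)e^{-\Delta n/h}$. Each scale therefore serves clusters of size about $h/\Delta$, and the sum over scales is of constant order for every $n\ge\nu$.

Call the sketch *$m$-representative* if each of $S^1,S^2$ contains at least $m$ nodes of every cluster.

**Lemma 1 (Sampling size).** Under (3),

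$$
4m\le\mathbb E|S\cap\mathcal C_k|\le 800\,m\,\frac{\min\{n_k,\nu\}}{n_{\min}}\quad\text{for every }k.
$$

In particular, $\mathbb EN'\le800\,mF(m)$. Whp, the sketch is $m$-representative and $N'\le1600\,mF(m)$.

The edges that determine the sample are used again to cluster it. The next lemma controls this dependence. Let $\mathcal D$ denote all the noisy degrees and coins.

**Lemma 2 (Selection bias).** Let $H$ be any fixed finite set of powers of two with least element $h_0$, and put $\epsilon=4/h_0$. Condition on $\mathcal D$ and on any entries of $Y$ other than the pair $uv$. Then the probability of each value of $Y_{uv}$ is within a factor $e^{\epsilon}$ of its unconditional probability.

### B. Robust Subgraph Clustering

A dense set can be sought in two ways. The *exhaustive search* tries all subsets of $R$ of size $\lceil m/2\rceil$. The *SDP search* solves, to additive error 1,

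$$
\max\ \sum_{u\ne v\in R}(A_{uv}-\tau_2)X_{uv}\quad\text{subject to}\quad X\succeq0,\quad X_{uv}\ge0,\quad X_{uu}=1, \tag{5}
$$

and tries the sets $\{v:X_{uv}>1/2\}$ for $u\in R$. Both searches are run deterministically.

**Lemma 3 (Sketch clustering).** In Lemma 2, suppose $h_0\ge800a/\Delta$. Let $S^1,S^2$ be disjoint sets determined by $\mathcal D$, with union $S$. Assume (4) and $m\ge C_0\kappa\log N$, and condition on a value of $\mathcal D$ for which the sketch is $m$-representative. Then whp Step 2 with exhaustive search returns exactly the sets $S\cap\mathcal C_k$. The same holds with SDP search if also $m\ge C_0br/\Delta^2$.

### C. Full Data Clustering

**Lemma 4 (Retrieval).** In the setting of Lemma 3, whp the following holds for all $k$ and $v\notin S$. The average $\bar d(v,S\cap\mathcal C_k)$ is within $\Delta/50$ of $a$ if $v\in\mathcal C_k$, and within $\Delta/50$ of $b$ otherwise.

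When $r$ is large, it pays to compare entire sampled columns. The following procedure can replace Steps 2 and 3. It reads no other columns.

> **Algorithm 2.** For $j=\lceil\log_2N\rceil,\dots,0$, let $V_j$ consist of the nodes outside all previously recorded clusters of size greater than $2^j$. For distinct $u,w\in S\cap V_j$, compute
> $$G_{uw}=\frac1{2^j\Delta^2}\sum_{v\in V_j\setminus\{u,w\}}(A_{uv}-b)(A_{wv}-b).$$
> For each $u$ with $\max_wG_{uw}\ge0.4$, put $B=\{u\}\cup\{w:G_{uw}\ge0.2\}$. Record the cluster $B\cup\{v\notin S:\bar d(v,B)\ge\tau_2\}$, ignoring repeats.

**Theorem 5.** Assume Data Model 1, (3) and (4). In each of the following cases, with probability at least $1-N^{-2}$, all clusters are recovered exactly and

$$
N'\le1600\,mF(m).
$$

- **(a)** Algorithm 1 is run with exhaustive search.
- **(b)** Algorithm 1 is run with SDP search, and $m\ge C_0br/\Delta^2$.
- **(c)** MDS is followed by Algorithm 2, and $n_{\min}\ge C_0(a^2+rb^2)\log N/\Delta^4$.

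**Remark 1.** Suppose $\rho,\gamma$ are bounded below, $N$ is large, and $n_{\min}$ satisfies (1). Then (c) applies with $m=C_0\kappa\log N$ and $F=r$. So $O(r\log N)$ samples suffice in polynomial time.

The thresholds $t_h$ require precise knowledge of $b$. Ranking the noisy degrees removes this requirement.

> **Algorithm 3.** The only parameter is an integer $K$. Put $d_{\min}=\min_vd_v$.
>
> **1.** Let $H$ consist of the powers of two in $\big[\max\{1,\sqrt{d_{\min}/\log N}\},\,4N\big]$. Let $S_h$ consist of the $\min\{K,N\}$ nodes with smallest $D_{v,h}$. Form $S,S^1,S^2$ as before.
>
> **2.** Run Step 2 of Algorithm 1 with SDP search for every $m\in\{4,\dots,N'\}$ and every $\tau_1,\tau_2\in\{0,1/N',\dots,1\}$. Among the resulting partitions of $S$, keep one with the fewest *disagreements*: pairs with $Y_{uv}=0$ inside a block or $Y_{uv}=1$ between blocks.
>
> **3.** Run Step 3 of Algorithm 1.

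**Theorem 6.** Assume Data Model 1 with $p>1/2>q$ and $n_{\min}=\min_kn_k$. Put

$$
m=\left\lceil \frac{C_0(\log N+qr)}{\rho\gamma^2}\right\rceil .
$$

If $n_{\min}\ge500m$ and $K\ge1600\,mF(m)$, then Algorithm 3 recovers all clusters with probability at least $1-N^{-2}$. It samples at most $K\log_2(8N)$ nodes.

## IV. Limits of Sampling Methods for Capturing Small Clusters

A *degree-based scheme* chooses $S$ from the full degree sequence and private randomness. It then reads the columns of $Y$ indexed by $S$, and outputs a partition using everything it has seen. An *adaptive scheme* may also use the columns already read when choosing the next one. Both may know all model parameters and the list of cluster sizes, and neither has a time limit.

In the next two lemmas, the labeling of the nodes is uniformly random given the cluster sizes. Two clusters of equal size must be sampled in order to be told apart.

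**Lemma 7 (Equal clusters).** Fix $\eta>0$. There are $c_\eta,C_\eta>0$ with the following property. Suppose $n_1=n_2=n$ and

$$
q\ge\eta p,\qquad p\le1-\eta,\qquad n\ge C_\eta\kappa\log N,\qquad 1/N\le\delta\le1/4. \tag{6}
$$

Then every adaptive scheme with error probability at most $\delta$ satisfies

$$
\mathbb E|S\cap(\mathcal C_1\cup\mathcal C_2)|\ge c_\eta\kappa\log(n/\delta).
$$

A degree-based scheme cannot sample a small cluster without sampling moderately larger ones at a comparable rate. Put $\pi_k=\mathbb E|S\cap\mathcal C_k|/n_k$.

**Lemma 8 (Resolution of degrees).** There is an absolute constant $c_1\in(0,1)$ such that the following holds for every degree-based scheme. Let $0<\beta\le\pi_1$ and $\ell=\log(e/\beta)$. If

$$
\ell/\Delta\le n_1\le n_k\le\min\{N/4,\ c_1\sigma/\sqrt\ell\},
$$

then $\pi_k\ge\beta/4$.

Let $\mathcal P$ be the set of partitions into $r$ clusters of size at least $n_{\min}$, where $n_{\min}\le N/r$ is an integer. The *cost* of a scheme is its largest value of $\mathbb E|S|$ over $\mathcal P$.

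**Theorem 9.** Assume Data Model 1 and $r\ge4$.

- **(a)** Let $1/\Delta\le m\le n_{\min}$. If a degree-based scheme has $\mathbb E|S\cap\mathcal C_k|\ge m$ for all $k$ and all partitions in $\mathcal P$, then its cost is at least $c\,mF(m)$.
- **(b)** Assume (6) with $n=n_{\min}$, and put $m=\kappa\log(n_{\min}/\delta)$. Suppose a scheme errs with probability at most $\delta$ on every partition in $\mathcal P$. Its cost is $\Omega_\eta(mF(m))$ if it is degree-based, and $\Omega_\eta(mr)$ if it is adaptive.

Changing $m\le n_{\min}$ by a constant factor changes $F(m)$ by at most a constant factor. Hence Lemma 1 and Theorems 5(a) and 9(b) give the following.

**Corollary 10.** Let $r\ge4$, $q\ge\eta p$, $p\le1-\eta$ and $n_{\min}\ge C_\eta\kappa\log N$, with $C_\eta$ sufficiently large. The least cost of a degree-based scheme with error probability at most $1/N$ on $\mathcal P$ is

$$
\Theta_\eta\!\left(\kappa\log N\cdot\min\left\{f,\ \ r+\frac{r\sigma}{n_{\min}\sqrt{\log\dfrac{en_{\min}}{\kappa\log N}}}\right\}\right).
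$$

**Remark 2.** Under these hypotheses, MDS is optimal even among adaptive schemes whenever $F=O(r)$. For fixed $p,q,\rho$, this holds as soon as $n_{\min}\gtrsim\sqrt{N/\log N}$. A uniform sample instead has $\mathbb E|S\cap(\mathcal C_1\cup\mathcal C_2)|=2N'/f$ when $n_1=n_2=n_{\min}$, so Lemma 7 forces $N'\gtrsim f\kappa\log N$.

## V. Computational Complexity

As with SbS, the degrees must be supplied or counted in one pass over the edges. MDS then takes $O(N\log N)$ arithmetic operations, and retrieval takes $O(NN')$.

A successful run of Step 2 solves $r$ programs of the form (5), each of order at most $N'$. Algorithm 3 repeats Step 2 $O(N'^3)$ times. Given the degrees, Theorems 5(b) and 6 therefore take time $O(NN')+\mathrm{poly}(N')$.

Algorithm 2 takes $O(NN'^2\log N)$ operations. Exhaustive search takes $N'^{O(m)}$.

## VI. Conclusion

Degrees suffice to balance a sketch whenever $n_{\min}\gtrsim\sigma$, even if inter-cluster edges dominate every degree. For smaller clusters, $F$ gives the worst-case cost up to constants.

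Two questions are left open. First, the sampling bound of Theorem 9(a) holds for all $q$, but our lower bound for exact recovery requires (6). Second, we attain the optimal size in polynomial time when $qr=O(p\log N)$ or when Theorem 5(c) applies. Elsewhere, our polynomial-time guarantee has $\log N+qr/p$ in place of $\log N$.

## Appendix A. Proofs for Multiscale Degree Sampling

Condition (3) gives

$$
\Delta\nu\ge\Delta n_{\min}\ge500C_0(a/\Delta)\log N. \tag{7}
$$

So every scale in Algorithm 1 is at least $800a/\Delta$. Also $\sigma^2\le\kappa N\le N^2$, so $\nu\le N$.

**Proof of Lemma 1.** Fix a node $v$ in a cluster of size $n$, and a scale $h$. Put $W=e^{(t_h-d_v)/h}$, so that $\mathbb P(v\in S_h\mid Y)=W/(1+W)$. With $y=1-e^{-1/h}\in[1/(2h),1/h]$, we have $e^{-d_v/h}=\prod_u(1-yA_{uv})$. Therefore

$$
\mathbb EW=\lambda_hx^{n-1},\qquad x=1-\frac{\Delta y}{1-by}\in\big[e^{-2\Delta/h},\,e^{-\Delta/(2h)}\big], \tag{8}
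$$

and

$$
\Gamma:=\frac{\mathbb EW^2}{(\mathbb EW)^2}=\prod_{u\ne v}\left(1+\frac{y^2\alpha_{uv}(1-\alpha_{uv})}{(1-y\alpha_{uv})^2}\right)\le\exp\frac{2(bN+\Delta n)}{h^2}. \tag{9}
$$

*Upper bound.* Put $s_h=\Delta n/h$. By (8) and $n-1\ge n/2$, the expected number of sampled nodes of this cluster is at most

$$
\frac{100m\nu}{n_{\min}}\sum_{h\in H}s_he^{-s_h/4}.
$$

The $s_h$ form a geometric progression with ratio $1/2$ and first term at most $n/(2\nu)$. So the sum is at most $n/\nu$. It is also at most $8$, because $se^{-s/4}\le2\int_{s/2}^se^{-t/4}\,dt$. This proves the upper bound. Summing over clusters gives $\mathbb EN'\le800\,mF(m)$.

*Lower bound.* Choose $h\in H$ with $2\Delta\max\{n,\nu\}\le h<4\Delta\max\{n,\nu\}$. By (8),

$$
\mathbb EW\ge\frac{\lambda_h}{e}\ge\frac{25m\nu}{e\,n_{\min}\max\{n,\nu\}}\ge\frac{8m}n.
$$

By (2), $2bN/h^2\le\frac12\log(en_{\min}/m)$. Also $2\Delta n/h^2\le1/2$. Thus (9) and $n_{\min}\ge500m$ give

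$$
\Gamma\le e\sqrt{n_{\min}/m}\le \frac{n_{\min}}{8m}\le\frac n{8m}.
$$

By Cauchy–Schwarz,

$$
\mathbb P(v\in S_h)\ge\frac{(\mathbb EW)^2}{\mathbb E[W(1+W)]}=\frac1{1/\mathbb EW+\Gamma}\ge\frac{4m}n.
$$

*Concentration.* We use Finner's inequality [19]: if nonnegative functions $g_v$ depend on independent variables, and each variable enters at most two of them, then $\mathbb E\prod_vg_v\le\prod_v(\mathbb Eg_v^2)^{1/2}$.

Let $I_v$ indicate $v\in S$, or $v\in S^i$ for a fixed $i$. An entry of $Y$ affects only the indicators of its two endpoints. So a sum of such indicators with mean $\mu$ satisfies

$$
\mathbb Ee^{\theta\sum I_v}\le\exp\big(\mu(e^{2\theta}-1)/2\big)\quad\text{for all real }\theta.
$$

The usual Chernoff bounds thus hold with their exponents halved. This gives $\mathbb P(|S^i\cap\mathcal C_k|<m)\le e^{-m/8}$ and $\mathbb P(N'>1600mF)\le e^{-800mF/6}$. A union bound finishes the proof. ∎

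**Proof of Lemma 2.** The logistic density $\varphi$ satisfies $|(\log\varphi)'|\le1$. Changing $Y_{uv}$ changes only $d_u$ and $d_v$, each by at most one. It therefore changes the conditional density of $\mathcal D$ given $Y$ by a factor of at most $\exp(\sum_{h\in H}2/h)\le e^\epsilon$.

The entries of $Y$ are independent, so Bayes' rule gives the claim when all other entries are conditioned on. Averaging over the entries not conditioned on gives the general case. ∎

**A coupling.** Suppose $h_0\ge800a/\Delta$. Condition on $\mathcal D$, and then on the entries in some fixed set of pairs. Generate the remaining entries of $A$ one at a time, comparing an independent uniform variable with the current conditional probability of an edge. By Lemma 2, this yields

$$
A^-_{uv}\le A_{uv}\le A^+_{uv}, \tag{10}
$$

where each of $A^-,A^+$ has independent Bernoulli entries, with means $\min\{1,e^{\mp\epsilon}\alpha_{uv}\}$ respectively. These means are within $2a\epsilon\le\Delta/100$ of $\alpha_{uv}$, and are at most $2\alpha_{uv}$.

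Let $P$ be any set of remaining pairs that is determined by the conditioning. Bernstein's inequality gives

$$
\mathbb P\left(\Big|\sum_{uv\in P}(A_{uv}-\alpha_{uv})\Big|>\frac{\Delta|P|}{50}\right)\le2e^{-c|P|/\kappa}. \tag{11}
$$

**Proof of Lemma 3.** All probabilities are conditional on $\mathcal D$.

*Dense sets are almost pure.* Let $\phi(T)$ be the fraction of pairs of $T$ that lie within a cluster. Apply (11) to every $T\subseteq S^1$ with $|T|\ge m/2$. The total failure probability is at most $\sum_{t\ge m/2}2N^te^{-c\binom t2/\kappa}$. So whp, for all these sets,

$$
|\mathrm{density}(T)-b-\phi(T)\Delta|\le\Delta/50. \tag{12}
$$

Since $\phi(T)\le\max_k|T\cap\mathcal C_k|/|T|$, every dense set has at least $78\%$ of its nodes in one cluster.

*A dense set is found.* Call $R$ *admissible* if it is a nonempty union of sets $S^1\cap\mathcal C_k$. By (12), exhaustive search succeeds on every admissible $R$.

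For SDP search, fix an admissible $R$. Put $M=|R|$ and $Q=\sum_k|R\cap\mathcal C_k|^2$. Then

$$
Q\ge mM,\qquad Q\ge M^2/r. \tag{13}
$$

Let $X^*$ be the indicator matrix of lying in the same cluster, and let $X$ be the computed solution of (5). Using (10), let $A^\circ$ equal $A^-$ within clusters and $A^+$ between clusters. Let $E$ be the restriction of $A^\circ-\mathbb EA^\circ$ to $R$, with zero diagonal.

The entries of $X^*-X$ are nonnegative within clusters, nonpositive between clusters, and zero on the diagonal. Since $X^*$ is feasible,

$$
1\ge\sum_{u\ne v}(A_{uv}-\tau_2)(X^*-X)_{uv}\ge\sum_{u\ne v}(A^\circ_{uv}-\tau_2)(X^*-X)_{uv}\ge0.39\Delta\|X^*-X\|_1+\langle E,X^*-X\rangle .
$$

Grothendieck's inequality (see [15]) gives $|\langle E,X'\rangle|\le2\max_{x,y\in\{\pm1\}^M}x^\top Ey$ for every positive semidefinite $X'$ with unit diagonal.

For fixed $x,y$, the form $x^\top Ey$ is a sum of independent centered terms bounded by 2, with total variance at most $4(aQ+bM^2)$. By Bernstein's inequality and a union bound over $4^M$ sign choices,

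$$
\max_{x,y}x^\top Ey\le C\big(\sqrt{M(aQ+bM^2)}+M\big)
$$

except with probability $e^{-M}$. This holds whp for all admissible $R$ at once, since $\sum_{j\ge1}r^je^{-jm}=O(N^{-5})$. By (13), we then have

$$
\frac{\|X^*-X\|_1}Q\le C\left(\sqrt{\frac{a+br}{\Delta^2m}}+\frac1{\Delta m}\right)\le\frac1{200}.
$$

The row sums of $X^*$ add up to $Q$. So some row $u$, lying in a set $R\cap\mathcal C_k$ of size $s\ge m$, has $\ell_1$ error at most $s/200$. Then $T=\{v:X_{uv}>1/2\}$ differs from $R\cap\mathcal C_k$ in at most $s/100$ nodes. Hence $|T|\ge m/2$ and $\phi(T)\ge0.9$, and $T$ is dense by (12).

*The votes are correct.* Consider an ideal run that starts from $R=S^1$ and, after finding $T$, deletes $S^1\cap\mathcal C_k$ for the majority cluster $\mathcal C_k$ of $T$. Whp it produces sets $T_1,\dots,T_r$, one for each cluster, each at least $78\%$ pure. These sets depend only on $\mathcal D$ and the entries inside $S^1$.

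Condition on those entries, and apply (11) to $\{v\}\times T_i$ for all $i$ and $v\in S^2$. Whp, $\bar d(v,T_i)\ge b+0.76\Delta$ if $v$ is in the majority cluster of $T_i$, and $\bar d(v,T_i)\le b+0.24\Delta$ otherwise.

Separately, conditioning on $\mathcal D$ alone, apply (11) to $\{v\}\times(S^2\cap\mathcal C_k)$ for all $k$ and $v\in S^1$. Whp these averages also lie on the correct side of $\tau_2$.

On these events, induction shows that the actual run coincides with the ideal one, with $U=S^2\cap\mathcal C_k$ and $U'=S^1\cap\mathcal C_k$ in each round. ∎

**Proof of Lemma 4.** Apply (11) to the at most $rN$ sets $\{v\}\times(S\cap\mathcal C_k)$, each of size at least $m$. ∎

**Proof of Theorem 5.** Parts (a) and (b) follow from (7) and Lemmas 1, 3 and 4. Since $N\ge500C_0$, the total failure probability is below $N^{-2}$.

For (c), let $V_j^*$ be the union of the clusters of size at most $2^j$. This set is deterministic, has at most $r2^j$ nodes, and is empty unless $2^j\ge n_{\min}$. Define $G_{uw}$ using $V_j^*$, for *all* distinct $u,w\in V_j^*$.

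The summands $(A_{uv}-b)(A_{wv}-b)$ are independent and bounded by 1. A summand has mean $\Delta^2$ if $u,v,w$ share a cluster, and mean zero otherwise. Also $\mathbb E(A_{uv}-b)^2\le\alpha_{uv}$, so their total variance is at most $2^j(2a^2+rb^2)$. Bernstein's inequality gives

$$
\mathbb P(|G_{uw}-\mathbb EG_{uw}|>0.05)\le2\exp\left(-\frac{c\,2^j\Delta^4}{a^2+rb^2}\right).
$$

So whp no such deviation occurs for any $j,u,w$. Here $\mathbb EG_{uw}=(n_k-2)/2^j$ if $u,w\in\mathcal C_k$, and $\mathbb EG_{uw}=0$ if they lie in different clusters.

Work also on the events of Lemmas 1 and 4. Suppose $V_j=V_j^*$, as holds initially. If $u\in\mathcal C_k$ passes the test, then $(n_k-2)/2^j\ge0.35$. Hence $B=S\cap\mathcal C_k$, and the recorded set is $\mathcal C_k$. Conversely, every sampled node of a cluster with $2^{j-1}<n_k\le2^j$ passes the test. Thus $V_{j-1}=V_{j-1}^*$, and induction completes the proof. ∎

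**Proof of Theorem 6.** The stated $m$ satisfies (3) and $m\ge C_0br/\Delta^2$.

*Sampling.* By Chernoff bounds, whp $an_{\min}/2\le d_{\min}\le2(bN+\Delta n_{\min})$. Since $a\ge\rho/2$ and $\log(en_{\min}/m)\le\log N$, this implies

$$
800/\gamma\le\sqrt{d_{\min}/\log N}\le2\Delta\nu. \tag{14}
$$

So Algorithm 3 uses every scale of Algorithm 1. Run both with the same noise and coins. By Lemma 1, whp each $S_h$ of Algorithm 1 has at most $K$ nodes. As it is a lower level set of $D_{\cdot,h}$, it is contained in the corresponding set of Algorithm 3. The sketch of Algorithm 3 is therefore $m$-representative whp.

*Clustering.* Fix the least scale to be a power of two $h_0\ge800/\gamma\ge800a/\Delta$. Condition on a value of $\mathcal D$ that gives an $m$-representative sketch. Since $N'\ge m\ge20/\Delta$, the grid contains thresholds satisfying (4). By Lemma 3, whp the true partition of $S$ is a candidate. We show that whp it has strictly fewer disagreements than every other partition of $S$.

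Consider a partition that differs from the truth on $t$ pairs. Its excess number of disagreements is a sum of $t$ variables $Z_{uv}$. Here $Z_{uv}$ is $1$ if $Y_{uv}$ agrees with the truth, $-1$ if it contradicts it, and $0$ if it is unobserved.

By Lemma 2 with $\epsilon\le\gamma/200$, each $Z_{uv}$ has mean at least $\rho\gamma/2$ and second moment at most $2\rho$, conditionally on the preceding ones. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, the conditional mean of $e^{-\gamma Z_{uv}/8}$ is at most $e^{-\rho\gamma^2/32}$. So the excess is nonpositive with probability at most $e^{-t\rho\gamma^2/32}$.

To count these partitions, call a node *moved* if it lies in at least $m/2$ of the $t$ pairs. There are at most $4t/m$ moved nodes. For an unmoved node, its block and its true cluster in $S$ differ in fewer than $m/2$ nodes. True clusters have at least $m$ nodes in $S$, so two unmoved nodes share a block if and only if they share a cluster.

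The partition is thus determined by listing the moved nodes, each with a representative of its block. We take an unmoved member if there is one, and the least member otherwise. Hence a wrong partition has $t\ge m/2$, and at most $(N^2+1)^{4t/m}$ partitions have a given $t$. Finally,

$$
\sum_{t\ge m/2}N^{12t/m}e^{-t\rho\gamma^2/32}=O(N^{-5}).
$$

Lemma 4 now gives exact recovery. Thus, for each fixed $h_0\ge800/\gamma$, the probability of a representative sketch together with a wrong output is $O(N^{-5})$. A union bound over the $O(\log N)$ values of $h_0$, together with (14), covers the data-dependent choice of scales. ∎

## Appendix B. Proofs for the Lower Bounds

We first record a local estimate.

**Lemma 11.** Let $Z$ be a sum of $M\ge1$ independent Bernoulli variables with parameters $\theta_i\in[\eta,1-\eta]$, and let $\mu=\mathbb EZ$. For every integer $0\le t\le M$,

$$
\mathbb P(Z=t)\ge\frac1{M+1}\exp\big(-C(t-\mu)^2/M\big),
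$$

where $C$ depends only on $\eta$.

*Proof.* For $t\in\{0,M\}$, use $\mathbb P(Z=t)\ge\eta^M$ and $|t-\mu|\ge\eta M$.

Otherwise, tilt the law by $e^{\lambda Z}$ so that the mean becomes $t$. A sum of independent Bernoulli variables with integer mean has that mean as a mode [20]. Hence $\mathbb P(Z=t)\ge e^{-I}/(M+1)$, where $I=\lambda t-\log\mathbb Ee^{\lambda Z}$. By Jensen's inequality, $I\le\mathrm{KL}(\mathbb Q\|\mathbb P)$ for every law $\mathbb Q$ under which $Z$ has mean $t$.

By symmetry, assume $t\ge\mu$. Take $\mathbb Q$ to be the product law with parameters $\theta_i'=\theta_i+(t-\mu)(1-\theta_i)/(M-\mu)$. Then

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_i\frac{(\theta_i'-\theta_i)^2}{\theta_i(1-\theta_i)}\le \frac{C(t-\mu)^2}M. \qquad∎
$$

**Proof of Lemma 7.** Constants here may depend on $\eta$. Put $T=\mathcal C_1\cup\mathcal C_2$ and $s=c_2\kappa\log(n/\delta)$, with $c_2\le1$ to be chosen. By (6), $s\le n/100$. Suppose for contradiction that $\mathbb E|S\cap T|\le s/20$.

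Let $z$ be the labeling. Choose $v\in\mathcal C_1$ and $u\in\mathcal C_2$ uniformly, independently of the graph and the scheme given $z$. Let $z'$ exchange their labels. Put $\chi_w=1$ on $\mathcal C_1$ and $\chi_w=-1$ on $\mathcal C_2$.

*The likelihood ratio.* Fix $z,u,v$ and a set $S_0$ containing neither $u$ nor $v$. Let $T_0=T\setminus(S_0\cup\{u,v\})$. The *view* $\mathcal V(S_0)$ consists of:

- the scheme's private randomness;
- all entries of $Y$ except $Y_{vw},Y_{uw}$ for $w\in T_0$;
- the sums $A_{vw}+A_{uw}$ for $w\in T_0$;
- the count $Z=\sum_{w\in W}A_{vw}$, where $W=\{w\in T_0:A_{vw}+A_{uw}=1\}$.

The view determines all degrees and all columns in $S_0$. It therefore determines whether $S=S_0$ and, if so, the output.

Let $\psi(1)=\log\frac pq$, $\psi(0)=\log\frac{1-p}{1-q}$ and $\psi(*)=0$. The sums $A_{vw}+A_{uw}$ have the same law under $z$ and $z'$. Hence

$$
\frac{\mathbb P_{z'}(\mathcal V)}{\mathbb P_z(\mathcal V)}=e^{-\Lambda}\,\frac{\mathbb P_{z'}(Z\mid W)}{\mathbb P_z(Z\mid W)}\ge e^{-\Lambda}\,\mathbb P_{z'}(Z\mid W),
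\qquad
\Lambda=\sum_{w\in S_0\cap T}\chi_w\big(\psi(Y_{vw})-\psi(Y_{uw})\big), \tag{15}
$$

where the probabilities are evaluated at the observed values.

Put $g=a(1-b)+b(1-a)$, so that $\max\{\Delta,a/2\}\le g\le2a$. Under $z'$ and given $W$, the count $Z$ is a sum of independent Bernoulli variables with parameters $\frac12-\frac{\chi_w\Delta}{2g}\in[\eta^2/2,1-\eta^2/2]$. Its conditional mean $\mu'$ satisfies

$$
2(Z-\mu')=\sum_{w\in T_0}X_w,\qquad X_w=A_{vw}-A_{uw}+\frac{\chi_w\Delta}g\,\mathbf 1\{A_{vw}\ne A_{uw}\}. \tag{16}
$$

*Bounds valid for any selection rule.* By (6), $|\psi(1)|\le(p-q)/(\eta p)$ and $|\psi(0)|\le(p-q)/\eta$. Hence $|\psi|\le C\Delta/a$ and $\mathbb E\psi(Y_{ij})^2\le C/\kappa$. The within-cluster and between-cluster means of $\psi(Y_{ij})$ differ by $\Delta(\psi(1)-\psi(0))\le C/\kappa$.

Let $\bar A$ and $\bar\Psi$ be the $T\times T$ matrices $(A_{ij})$ and $(\psi(Y_{ij}))$, centered under $z$ and with zero diagonal. We use the following bound [21, Corollary 3.12 and Remark 3.13]. A symmetric matrix of order $k$, with independent centered entries bounded by $B$ and row variance sums at most $V$, has expected norm at most $C(\sqrt V+B\sqrt{\log k})$. Since $an\ge\log N$, this gives

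$$
\mathbb E\|\bar A\|\le C\sqrt{an},\qquad\mathbb E\|\bar\Psi\|\le C\sqrt{n/\kappa}. \tag{17}
$$

Let $x$ be the indicator vector of $S\cap T$, and put $x'_w=\chi_wx_w$. With probability at least $1/2$, all of the following hold.

1. The output is correct, $|S\cap T|\le s$, and $u,v\notin S$.
2. For $i\in\{u,v\}$, we have $|(\bar Ax)_i|\le C\sqrt{as}$ and $|(\bar\Psi x')_i|\le C\sqrt{s/\kappa}$.
3. At least $an/2$ nodes $w\in T\setminus\{u,v\}$ have $A_{vw}\ne A_{uw}$, and $\big|\sum_{w\in T\setminus\{u,v\}}X_w\big|\le C\sqrt{an}$.

Indeed, item 1 fails with probability at most $1/4+1/20+1/100$.

For item 2, when $|S\cap T|\le s$ we have $\|\bar Ax\|_2^2\le\|\bar A\|^2s$ and $\|\bar\Psi x'\|_2^2\le\|\bar\Psi\|^2s$. Apply Markov's inequality first to (17), and then to the uniform choice of $u,v$.

For item 3, the count is $\mathrm{Bin}(2n-2,g)$. Under $z$, the $X_w$ are independent, with means $2\Delta\chi_w$ that sum to zero and variances at most $8a$. Chebyshev's inequality applies to both quantities. For large $C$ and $C_\eta$, items 2 and 3 add at most $0.1$ to the failure probability.

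On this event, take $S_0=S$. Item 2 gives $\Lambda\le C(1+s/\kappa)$, and also

$$
\sum_{w\in S\cap T}(A_{vw}+A_{uw})\le2as+C\sqrt{as},\qquad\Big|\sum_{w\in S\cap T}X_w\Big|\le C(\Delta s+\sqrt{as}).
$$

Combine these with item 3, (16) and $s\le n/100$. As $an$ is large, we obtain $|W|\ge an/4$ and

$$
\frac{(Z-\mu')^2}{|W|}\le C\left(1+\frac{\Delta^2s^2}{an}\right)\le C(1+s/\kappa).
$$

By Lemma 11, the ratio (15) is at least $L:=\frac1{2n}e^{-C(1+s/\kappa)}$.

*Change of measure.* For each $S_0$, consider the event that $S=S_0$, the output is the partition of $z$, and the ratio (15) is at least $L$. This event is determined by $\mathcal V(S_0)$, and the events for different $S_0$ are disjoint. Summing over $S_0$ gives

$$
\mathbb E_{z,u,v}\,\mathbb P_{z'}(\text{the output is the partition of }z)\ge L/2.
$$

On the other hand, $z'$ is uniform. Given $z'$, the labeling $z$ is uniform over $n^2$ exchanges, which give distinct wrong partitions. So the left side is at most $\delta/n^2$. Therefore

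$$
n/\delta\le4e^{C}(n/\delta)^{Cc_2},
$$

where $C$ does not depend on $c_2$. Choosing $c_2\le1/(2C)$, and then $C_\eta$ large, gives a contradiction. ∎

**Proof of Lemma 8.** We may assume $k\ne1$. Fix a labeling $z$ and nodes $v\in\mathcal C_1$, $u\in\mathcal C_k$. Let $z'$ exchange their labels.

Draw $A$ under $z$, and construct $A'$ by making the following changes independently, each with probability $\Delta/(a(1-b))$.

- If $w\in\mathcal C_1\setminus\{v\}$ and $(A_{vw},A_{uw})=(1,0)$, change this pair to $(0,1)$.
- If $w\in\mathcal C_k\setminus\{u\}$ and $(A_{vw},A_{uw})=(0,1)$, change this pair to $(1,0)$.

Since $a(1-b)-\Delta=b(1-a)$, the matrix $A'$ has the law associated with $z'$. Its degrees equal those of $A$, except that $d'_v=d_v+J$ and $d'_u=d_u-J$. Here $|J|$ is at most the number of changes, which is $\mathrm{Bin}(n_1+n_k-2,\Delta)$.

Let $M$ be the number of nodes outside $\mathcal C_1\cup\mathcal C_k$ that are adjacent to exactly one of $u,v$. Let $Z$ count those among them that are adjacent to $v$. Then $M$ is binomial, with mean $2b(1-b)(N-n_1-n_k)\ge bN/2$.

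Condition on all the randomness in $A,A'$ except which of $u,v$ these $M$ nodes are joined to. Then $M$ and $J$ are fixed, and $Z\sim\mathrm{Bin}(M,1/2)$. The entire degree sequence of $A$ is a function $\mathbf d(Z)$, and that of $A'$ is $\mathbf d(Z+J)$.

The hypotheses give $\Delta n_k\ge\ell\ge1$ and $bN\ge(\Delta n_k)^2\ell/c_1^2$. By Chernoff and Hoeffding bounds, except with probability at most $4e^{-4\ell}\le\beta/2$,

$$
|J|\le12\Delta n_k,\qquad M\ge bN/4,\qquad|Z-M/2|\le\sqrt{2M\ell}. \tag{18}
$$

On this event, $|J|\le24c_1\sqrt{M/\ell}$ and $\ell\le4c_1^2M$. For small $c_1$, every integer between $Z$ and $Z-J$ is then within $2\sqrt{M\ell}\le M/4$ of $M/2$. In that range, the logarithms of consecutive binomial coefficients differ by at most $C\sqrt{\ell/M}$. Therefore

$$
\binom M{Z-J}\ge e^{-24Cc_1}\binom MZ\ge\frac12\binom MZ .
$$

So each degree sequence of $A$ that satisfies (18) is, conditionally, at least half as likely to occur for $A'$. The choice of $S$ depends only on the degrees, so

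$$
\mathbb P_{z'}(v\in S)\ge\tfrac12\big(\mathbb P_z(v\in S)-\beta/2\big).
$$

Averaging over uniform $z,v,u$ gives $\pi_k\ge\frac12(\pi_1-\beta/2)\ge\beta/4$. ∎

**Proof of Theorem 9.** Write $n=n_{\min}$. The cost is at least the average of $\mathbb E|S|$ over labelings with any fixed admissible sizes.

(a) The cost is at least $rm$, which suffices if $\nu(m)\le n/c_1$. Otherwise $\nu(m)=\sigma/\sqrt\ell$ with $\ell=\log(en/m)$. Put

$$
n^*=\lfloor\min\{N/r,\ c_1\nu(m)\}\rfloor\ge n.
$$

Take two clusters of size $n$, then $r-3$ clusters of size $n^*$, and one cluster with the remaining nodes. The last has at least $N/r\ge n$ nodes.

We have $\ell\le n/m\le\Delta n$ and $n^*\le N/4$. So Lemma 8 with $\beta=m/n$ applies to each of the $r-3$ clusters of size $n^*$. It gives

$$
\mathbb E|S|\ge(r-3)\,n^*\,\frac m{4n}\ge\frac{c_1}{32}\,mF(m). \tag{19}
$$

(b) First take $r-1$ clusters of size $n$ and one cluster with the remaining nodes. Apply Lemma 7 to $\lfloor(r-1)/2\rfloor$ disjoint pairs of equal clusters. This shows that the cost is $\Omega_\eta(mr)$, even for adaptive schemes.

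For a degree-based scheme, put $m'=c_\eta m/2$, where we may take $c_\eta\le1$. For large $C_\eta$, we have $1/\Delta\le m'\le n$. Also $F(m')=\Theta_\eta(F(m))$.

If $\nu(m')\le n/c_1$, the bound $\Omega_\eta(mr)$ suffices. Otherwise use the sizes from part (a), with $m'$ in place of $m$. By Lemma 7, one of the two clusters of size $n$ is sampled at rate at least $m'/n$. This is all that (19) requires, so the cost is at least $c\,m'F(m')=\Omega_\eta(mF(m))$. ∎
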